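\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2.5cm,bottom=3.5cm,top=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[Thm]{Remark}
\newtheorem{ex}[Thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bb}{\hat{\hat{\beta}}}

\title{An elementary proof of the validity of the constrained bootstrap
test for similarity of dose response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the constrained bootstrap tests of Dette, Koletzko and
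Bretz (2024), which compare the dose response curves of subgroups with that of
the full population. We give one short, self-contained proof of their theorems
on asymptotic level and consistency. All samples are generated from two fixed
arrays of normal variables. The theorems then follow from Fatou's lemma and two
lemmas of calculus, without weak convergence of processes, a functional delta
method or a convergence rate for the constrained estimator. We also state two
customary regularity conditions that the original paper leaves implicit, and
show by examples that its theorems fail if either is omitted.
\end{abstract}

\section{Introduction}

When a dose finding trial is run in several regions, each regional authority
will ask whether the dose response curve of the full population also describes
its own patients. \citet{DKB} treat this question as an equivalence problem.
They declare similarity if the estimated maximal deviation between the curves
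is below a quantile of a parametric bootstrap, whose parameter is forced to lie
in the null hypothesis. Their main result is Theorem 6.1, which their
Theorem 6.2 extends from one subgroup to several. It says that the test is
consistent, that it has asymptotic level $\alpha$, and that this level is
attained at the boundary of the hypotheses if the deviation has a single
maximizer.

\medskip

Earlier tests for the similarity of two regression curves were derived from
confidence bands \citep{Liu,Gsteiger}. The constrained bootstrap for this
problem is due to \citet{DMVB}. Its analysis is complicated by the fact that a
maximum is only directionally differentiable, so that the bootstrap need not
reproduce the limit distribution of the statistic \citep{Duembgen,FS}. The
shortest way around this difficulty known to us is that of \citet{BDK} for
multinomial data, which \citet{DKB} also take. The distances computed from the
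bootstrap estimator and from the constrained estimator are both expanded around
the true parameter by the directional delta method \citep{Shapiro,CCR}. The
expansions are subtracted, and subadditivity of the derivative gives a one-sided
bound. This requires the constrained estimator to converge at rate
$n^{-1/2}$. It also requires a conditional limit theorem for the bootstrap and
a passage from conditional distributions to random quantiles. Both papers refer
to \citet{DMVB} for several steps, including consistency. More recently,
\citet{HS} and \citet{QMZ} obtain analogous theorems for multiplier bootstraps,
applied to a rescaled functional estimator and to an $L^2$-distance,
respectively.

\medskip

In this paper we prove both theorems of \citet{DKB} directly from the
likelihood. The argument is simpler in three respects. First, the data for all
sample sizes are built from one array of normal variables, and the bootstrap
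data from a second. Every limit is then a limit of a sequence of vectors, and a
single deterministic lemma covers the unconstrained, the constrained and the
bootstrap estimator under both hypotheses. Second, we compare the bootstrap
maximum directly with the constrained one, instead of expanding both around the
true parameter. Consistency of the constrained estimator is then enough. Third,
we apply Fatou's lemma to the bootstrap $p$-value, so that random quantiles need
not be studied. The only limit theorem of probability that we use is the strong
law of large numbers.

The tools themselves are classical, and our contribution is the way they are
combined. Lemma \ref{lem1} is the usual argument for nonlinear least squares
\citep[see][]{Jennrich}, carried out along deterministic parameter sequences as
in \citet{Beran}, on an explicit Skorokhod-type representation. Lemma \ref{lem2}
is the argument of \citet{Danskin}, with a moving base point as in
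\citet{Clarke}. \citet{DGSV} note that, for uniformly differentiable
functionals, consistency of the resampling distribution can replace a rate. For
the study of one-sided bootstrap tests through their $p$-values we mention
\citet{CG}.

One point about the statement should be made at the outset. The proof in
\citet{DKB} starts from the asymptotic normality of the maximum likelihood
estimator. The customary conditions for this include identifiability and an
interior true parameter, but these two are not among the assumptions listed
there. We state them as Assumption 4. Without either of them the theorems are
false.

\medskip

Section \ref{sec2} describes the model and the test, and Section \ref{sec3}
contains examples concerning Assumption 4. Section \ref{sec4} concludes. The
precise statement and its complete proof are in the Appendix in
Section \ref{appendix}.

\section{Testing similarity of one or several subgroups with the full
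population}
\label{sec2}

We work in the model of \citet{DKB}. There are $k$ subgroups and $r$ dose levels
$0=d_1<\dots<d_r$ in the dose range $\D=[d_1,d_r]$. In subgroup $\ell$, dose
$d_j$ is given to $n_{\ell,j}$ patients, and we put
$n_\ell=\sum_j n_{\ell,j}$ and $n=\sum_\ell n_\ell$. The responses are
\begin{equation}\label{model}
Y_{\ell ij}=\mu_\ell(d_j,\beta_\ell)+\epsilon_{\ell ij},\qquad
i=1,\dots,n_{\ell,j},\quad j=1,\dots,r,\quad \ell=1,\dots,k,
\end{equation}
with independent errors $\epsilon_{\ell ij}\sim\mathcal N(0,\sigma_\ell^2)$.
The unknown parameters are
$\beta=(\beta_1^\top,\dots,\beta_k^\top)^\top\in\B\subset\R^\gamma$ and
$\sigma=(\sigma_1,\dots,\sigma_k)\in(0,\infty)^k$. Known positive proportions
$p_1,\dots,p_k$ with sum one define the population curve
$\bar\mu(d,b)=\sum_\ell p_\ell\mu_\ell(d,b_\ell)$. For a fixed
$m\in\{1,\dots,k\}$ let
\begin{equation}\label{dist}
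d_\infty(b):=\max_{1\le\ell\le m}\,\max_{d\in\D}
|\mu_\ell(d,b_\ell)-\bar\mu(d,b)|,\qquad d_\infty:=d_\infty(\beta).
\end{equation}
The case $m=1$ is the comparison of one subgroup with the full population. For
general $m$, \citet{DKB} denote this distance by $d_{\infty,\infty}$. Given a
threshold $\Delta>0$, Algorithm \ref{alg} tests
\begin{equation}\label{hyp}
H_0:d_\infty\ge\Delta\quad\text{versus}\quad H_1:d_\infty<\Delta .
\end{equation}
For the algorithm to be defined, the set
$\B_\Delta:=\{b\in\B:d_\infty(b)=\Delta\}$ must be non-empty. By a maximum
likelihood estimator (mle) over a set $\mathcal C\subset\B$ we mean any
measurable choice of a maximizer of the likelihood of \eqref{model} over
$\mathcal C\times(0,\infty)^k$. The $\alpha$-quantile of a distribution function
$F$ is $\inf\{t:F(t)\ge\alpha\}$, and $\Pp^*$ denotes probability given the
data.

\begin{algorithm}[H]
\small
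\caption{The constrained bootstrap test of \citet{DKB}}
\label{alg}
\begin{itemize}
\item[(1)] Let $(\hat\beta,\hat\sigma)$ be the mle over $\B$, and put
$\hat d_\infty=d_\infty(\hat\beta)$.
\item[(2)] Let $\tilde\beta$ be the mle of $\beta$ over $\B_\Delta$. Put
$\bb=\hat\beta$ if $\hat d_\infty\ge\Delta$, and $\bb=\tilde\beta$ otherwise.
\item[(3)] Draw a sample from \eqref{model} with parameters $(\bb,\hat\sigma)$.
\item[(4)] Let $\hat\beta^*$ be the mle of $\beta$ over $\B$ for this sample,
and let $\hat q^*_\alpha$ be the $\alpha$-quantile of
$\hat d^*_\infty=d_\infty(\hat\beta^*)$ under $\Pp^*$.
\item[(5)] Reject $H_0$ if $\hat d_\infty<\hat q^*_\alpha$.
\end{itemize}
\end{algorithm}

By the definition of a quantile, the test rejects if and only if
\begin{equation}\label{pvalue}
\hat p_n:=\Pp^*(\hat d^*_\infty\le\hat d_\infty)<\alpha .
\end{equation}

\begin{rem}
The validity of this test is the content of Theorem \ref{main} in the Appendix.
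The distribution of the data depends on a parameter $b$ only through the vector
\begin{equation}\label{M}
M(b):=\big(\mu_\ell(d_j,b_\ell)\big)_{\ell\le k,\,j\le r}\in\R^{kr}.
\end{equation}
Part (a) of Assumption 4 asks that $\beta$ be an interior point of $\B$.
Part (b) is an identifiability condition, which holds whenever $M$ is injective
on $\B$.
\end{rem}

\section{Examples}
\label{sec3}

This section is not needed for the proof. The first two examples show that
neither part of Assumption 4 can be omitted. In both, $k=2$, $m=1$,
$p_1=p_2=1/2$, the dose levels are $0$ and $1$, the allocation is balanced and
$\alpha<1/4$. All conditions listed in Theorem 6.1 of \citet{DKB} hold. In
particular, the variable $T$ in \eqref{T}, which is here a function of two
independent centered normal variables $Z_1,Z_2$, has a continuous distribution
with a negative $\alpha$-quantile.

\begin{ex}[A parameter on the boundary of $\B$]
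Let $\mu_\ell(d,b_\ell)=b_\ell d$, $\B=[1,2]\times[-1,0]$, $\beta=(1,0)$ and
$\Delta=1/2$. Then $M$ is injective, $d_\infty=\Delta$, the maximum is attained
only at $d=1$, and $T=(Z_1-Z_2)/2$. Since $d_\infty(b)=(b_1-b_2)/2\ge\Delta$ on
$\B$, we always have $\bb=\hat\beta$. The mle of $\beta_\ell$ is the mean
response at dose $1$, truncated to its parameter interval. Hence
$\hat p_n\ge\Pp^*(\hat\beta_1^*\le\hat\beta_1,\ \hat\beta_2^*\ge\hat\beta_2)
\ge1/4$. The test never rejects, so its rejection probability does not tend to
$\alpha$.
\end{ex}

\begin{ex}[A parameter that is not identified]
Let $\mu_1(d,b_1)=\sin(b_1d)$, $\mu_2(d,b_2)=b_2$, $\B=[-1,7]\times[0,2]$ and
$\Delta=3/4$. The interior point $\beta=(2\pi,1)$ belongs to $H_0$, with
$d_\infty=1$ and $T=Z_2/2$. The interior point $\beta=(0,1)$ belongs to $H_1$,
with $d_\infty=1/2$ and $T=(Z_2+\max\{0,-Z_1\})/2$. The data have the same
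distribution at both points. Thus no test has asymptotic level $\alpha$ at the
first and is consistent at the second.
\end{ex}

\begin{ex}[E-max models]
The simulations in \citet{DKB} use the curves
$\mu(d)=E_0+E_{\max}d^h/(d^h+ED_{50}^h)$. If $r\ge4$ and $E_{\max}\ne0$,
$ED_{50}>0$, $h>0$ throughout $\B$, then $M$ is injective. Indeed,
$E_0=\mu(0)$, and $1/(\mu(d)-E_0)=a+cd^{-h}$ for $d>0$, where $a=1/E_{\max}$ and
$c=ED_{50}^h/E_{\max}\ne0$. If two such functions agree at three positive doses,
their derivatives agree at two points by Rolle's theorem. So they have the same
$h$ and $c$, and then the same $a$.
\end{ex}

\section{Conclusions and future research}
\label{sec4}

The proof below uses only two properties of the constrained estimator: it lies
in $\B_\Delta$, and it converges to $\beta$ when $\beta\in\B_\Delta$. The
geometry of $\B_\Delta$ and the number of subgroups under comparison play no
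role. The proof also gives slightly more than the original statements. One
derivative in the parameter suffices, and none is needed in the dose.
Consistency holds for every $\alpha\in(0,1)$ and includes the case of identical
curves. For $d_\infty>\Delta$ the rejection probability tends to zero for any
number of maximizers, as \citet{BDK} found for multinomial data.

Like the original results, ours concern a fixed parameter and the exact
bootstrap quantile. We do not address whether the level is kept uniformly over
the null hypothesis, which is a natural question for further work.

\section{Appendix}
\label{appendix}

\subsection{Assumptions and main statement}

Assumptions 1--3 are implied by those of \citet{DKB}, where the inverses of the
matrices $\Sigma_\ell$ already appear in the statement of the theorems.
Gradients are taken with respect to the parameter, and limits as $n\to\infty$.

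\medskip\noindent
\textbf{Assumption 1:} The set $\B$ is compact.

\smallskip\noindent
\textbf{Assumption 2:} The functions $(d,b)\mapsto\mu_\ell(d,b_\ell)$ are
continuous on $\D\times\B$. For $b$ in a neighborhood of $\beta$, their
gradients exist and are continuous in $(d,b)$.

\smallskip\noindent
\textbf{Assumption 3:} We have $n_\ell/n\to\kappa_\ell>0$ and
$n_{\ell,j}/n_\ell\to\kappa_{\ell,j}>0$, and the matrices
$\Sigma_\ell=\sigma_\ell^{-2}\sum_{j}\kappa_{\ell,j}
\nabla\mu_\ell(d_j,\beta_\ell)\nabla\mu_\ell(d_j,\beta_\ell)^\top$ are
invertible.

\smallskip\noindent
\textbf{Assumption 4:} (a) The point $\beta$ is interior to $\B$. (b) For
$b,b'\in\B$, the equality $M(b)=M(b')$ implies $d_\infty(b)=d_\infty(b')$, and
$M(b)=M(\beta)$ implies $b=\beta$.

\medskip
Let $Z\sim\mathcal N_\gamma(0,\Sigma)$ with
$\Sigma=\operatorname{diag}(\kappa_1^{-1}\Sigma_1^{-1},\dots,
\kappa_k^{-1}\Sigma_k^{-1})$. For $x=(\ell,d,s)$ in the compact set
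$\X=\{1,\dots,m\}\times\D\times\{-1,1\}$ put
\[
f(x,b):=s\,\big(\mu_\ell(d,b_\ell)-\bar\mu(d,b)\big).
\]
Then $d_\infty(b)=\max_{x\in\X}f(x,b)$, which is continuous in $b$. Define
\begin{equation}\label{T}
\E:=\{x\in\X:f(x,\beta)=d_\infty\},\qquad
\psi(z):=\max_{x\in\E}\nabla f(x,\beta)^\top z,\qquad T:=\psi(Z).
\end{equation}
This is the variable that \citet{DKB} call $T$ for $m=1$ and $S$ for general
$m$. Under $H_0$ we have $d_\infty>0$, so the sign $s$ of a point of $\E$ is
determined by $(\ell,d)$. Thus $\E$ is a single point exactly when the maximum
in \eqref{dist} at $b=\beta$ is attained at a single pair $(\ell,d)$.

\begin{Thm}\label{main}
Suppose that Assumptions 1--4 hold, and let $\alpha\in(0,1)$. For parts (1) and
(2) suppose also that the distribution function $F$ of $T$ is continuous and
that its $\alpha$-quantile $q$ is negative.
\begin{itemize}
\item[(1)] If $d_\infty\ge\Delta$, then
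$\limsup_{n\to\infty}\Pp(\hat d_\infty<\hat q^*_\alpha)\le\alpha$. If
$d_\infty>\Delta$, this probability tends to $0$.
\item[(2)] If $d_\infty=\Delta$ and $\E$ is a single point, then
$\lim_{n\to\infty}\Pp(\hat d_\infty<\hat q^*_\alpha)=\alpha$.
\item[(3)] If $d_\infty<\Delta$, then
$\lim_{n\to\infty}\Pp(\hat d_\infty<\hat q^*_\alpha)=1$.
\end{itemize}
\end{Thm}

\subsection{Proof of Theorem \ref{main}}

\subsubsection{A representation of the data}

For each large $n$ and each $\ell$, fix an orthonormal basis
$u_{\ell,1},\dots,u_{\ell,n_\ell}$ of $\R^{n_\ell}$ whose first $r$ elements are
the normalized indicator vectors of the $r$ dose groups. Let $b\in\B$,
$\tau\in(0,\infty)^k$, and let $\xi=(\xi_{\ell,i})_{\ell\le k,\,i\ge1}$ be a real
array. We write $Y_n(b,\tau,\xi)$ for the data set \eqref{model} with parameter
$b$ and error vector $\tau_\ell\sum_{i\le n_\ell}\xi_{\ell,i}u_{\ell,i}$ in
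subgroup $\ell$. Its dose group means and its variances within dose groups are
\begin{equation}\label{suff}
\bar Y_{\ell,j}=\mu_\ell(d_j,b_\ell)
+\frac{\tau_\ell\,\xi_{\ell,j}}{\sqrt{n_{\ell,j}}},\qquad
S_\ell^2:=\frac1{n_\ell}\sum_{i,j}(Y_{\ell ij}-\bar Y_{\ell,j})^2
=\frac{\tau_\ell^2}{n_\ell}\sum_{i=r+1}^{n_\ell}\xi_{\ell,i}^2 .
\end{equation}
If $\xi$ and $\xi^*$ are independent arrays of independent standard normal
variables, then for every $n$
\[
Y=Y_n(\beta,\sigma,\xi)\qquad\text{and}\qquad Y^*=Y_n(\bb,\hat\sigma,\xi^*)
\]
have the joint distribution of the data and the bootstrap data. We may therefore
use these versions, for which $\Pp^*$ is integration over $\xi^*$. Call an array
\emph{regular} if $N^{-1}\sum_{i\le N}\xi_{\ell,i}^2\to1$ as $N\to\infty$ for
every $\ell$. By the strong law of large numbers, $\xi$ and $\xi^*$ are almost
surely regular.

Let $J$ be the Jacobian of $M$ at $\beta$, let
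$W=\operatorname{diag}(\kappa_\ell\kappa_{\ell,j}/\sigma_\ell^2)_{\ell,j}$, and
let $\xi_0=(\xi_{\ell,j})_{\ell\le k,\,j\le r}$. Since $J^\top WJ=\Sigma^{-1}$,
the vector
\[
Z(\xi):=\Sigma J^\top W^{1/2}\xi_0
\]
has distribution $\mathcal N_\gamma(0,\Sigma)$. We take $T=\psi(Z(\xi))$ and
put $T^*=\psi(Z(\xi^*))$.

\subsubsection{Two preliminary results}

Both lemmas are deterministic.

\begin{Lem}\label{lem1}
Let $\xi$ be regular, let $\mathcal C\subset\B$ be compact, and let
$\theta_n\in\mathcal C$ and $\rho_n\to\sigma$. Let
$(\hat\theta_n,\hat\rho_n)$ be the mle over $\mathcal C$ for the data
$Y_n(\theta_n,\rho_n,\xi)$.
\begin{itemize}
\item[(a)] We have $\hat\rho_n\to\sigma$ and
$d_\infty(\hat\theta_n)-d_\infty(\theta_n)\to0$. If $\theta_n\to\beta$, then
$\hat\theta_n\to\beta$.
\item[(b)] If $\theta_n\to\beta$ and $\mathcal C=\B$, then
$\sqrt n(\hat\theta_n-\theta_n)\to Z(\xi)$.
\end{itemize}
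\end{Lem}

\begin{proof}
By \eqref{suff}, $\sqrt n(\bar Y-M(\theta_n))\to W^{-1/2}\xi_0$ and
$S_\ell^2\to\sigma_\ell^2$. With
$Q_\ell(b)=\sum_j\frac{n_{\ell,j}}{n_\ell}
(\bar Y_{\ell,j}-\mu_\ell(d_j,b_\ell))^2$, the likelihood $L$ satisfies
\[
-2\log L(b,\tau)=\sum_{\ell=1}^k n_\ell
\Big\{\log(2\pi\tau_\ell^2)+\frac{S_\ell^2+Q_\ell(b)}{\tau_\ell^2}\Big\}.
\]
(a) For fixed $b$ this is minimal at $\tau_\ell^2=S_\ell^2+Q_\ell(b)$. Hence
$\hat\theta_n$ minimizes
$\sum_\ell\frac{n_\ell}{n}\log(1+Q_\ell(b)/S_\ell^2)$ over $\mathcal C$. The
terms of this sum are non-negative, and the sum tends to $0$ at $b=\theta_n$.
Therefore $Q_\ell(\hat\theta_n)\to0$ for every $\ell$, which gives
$\hat\rho_n\to\sigma$ and $M(\hat\theta_n)-M(\theta_n)\to0$. So every limit
point $(b,b')$ of $(\hat\theta_n,\theta_n)$ in the compact set $\B\times\B$
satisfies $M(b)=M(b')$. Assumption 4(b) yields the remaining claims.

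(b) For large $n$, the points $\theta_n$ and $\hat\theta_n$ lie in an open ball
around $\beta$ which is contained in $\B$ and on which $M$ is continuously
differentiable. The likelihood equation for $b$ then reads
$\hat J_n^\top W_n(\bar Y-M(\hat\theta_n))=0$, where $\hat J_n\to J$ is the
Jacobian of $M$ at $\hat\theta_n$ and
$W_n=\operatorname{diag}(n_{\ell,j}/(n\hat\rho_{n,\ell}^2))_{\ell,j}\to W$.
Moreover, $M(\hat\theta_n)-M(\theta_n)=J_n(\hat\theta_n-\theta_n)$, where
$J_n\to J$ is the average of the Jacobian over the segment between the two
points. Consequently
\[
\hat J_n^\top W_nJ_n\,\sqrt n(\hat\theta_n-\theta_n)
=\hat J_n^\top W_n\sqrt n\big(\bar Y-M(\theta_n)\big)
\to J^\top W^{1/2}\xi_0 ,
\]
and the matrix $\hat J_n^\top W_nJ_n$ tends to $\Sigma^{-1}$.
\end{proof}

\begin{Lem}\label{lem2}
Let $\theta_n,\theta_n'\in\B$ satisfy $\theta_n\to\beta$ and
$\sqrt n(\theta_n'-\theta_n)\to z$. Then
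\[
\limsup_{n\to\infty}\sqrt n\big(d_\infty(\theta_n')-d_\infty(\theta_n)\big)
\le\psi(z).
\]
The sequence converges to $\psi(z)$ if $\E$ is a single point, or if
$\theta_n=\beta$ for all $n$.
\end{Lem}

\begin{proof}
By the mean value theorem, $g_n(x):=\sqrt n(f(x,\theta_n')-f(x,\theta_n))$
converges uniformly on $\X$ to the continuous function
$g(x):=\nabla f(x,\beta)^\top z$. If $x_n$ maximizes $f(\cdot,\theta_n)$ and
$x_n'$ maximizes $f(\cdot,\theta_n')$, then
\[
g_n(x_n)\le\sqrt n\big(d_\infty(\theta_n')-d_\infty(\theta_n)\big)\le g_n(x_n').
\]
By continuity of $f$, all limit points of $x_n$ and $x_n'$ lie in $\E$. Hence
$\limsup g_n(x_n')\le\max_\E g=\psi(z)$. If $\E$ is a single point, then also
$g_n(x_n)\to\psi(z)$. If $\theta_n=\beta$, the same holds when we take for $x_n$
a fixed maximizer of $g$ on $\E$.
\end{proof}

\subsubsection{Proof of parts (1)--(3)}

Fix a regular array $\xi$, so that $\hat\beta$, $\hat\sigma$ and $\bb$ are
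deterministic sequences. Lemma \ref{lem1}, applied to $Y$, gives
$\hat\sigma\to\sigma$ and $\sqrt n(\hat\beta-\beta)\to Z(\xi)$. By
Lemma \ref{lem2},
\begin{equation}\label{stat}
\sqrt n(\hat d_\infty-d_\infty)\to T .
\end{equation}
Since $\hat\sigma\to\sigma$, Lemma \ref{lem1} also applies to $Y^*$, with
$\theta_n=\bb$, for every regular $\xi^*$. Note that
$d_\infty(\bb)=\max\{\hat d_\infty,\Delta\}$.

\medskip\noindent
\emph{Part (1).} We have $\bb\to\beta$. For $d_\infty>\Delta$ this holds because
$\bb=\hat\beta$ for large $n$. For $d_\infty=\Delta$ it holds because
$\tilde\beta\to\beta$ as well, by Lemma \ref{lem1}(a) with
$\mathcal C=\B_\Delta$. Put
\[
V_n^*:=\sqrt n\big(\hat d^*_\infty-d_\infty(\bb)\big),\qquad
V_n:=\sqrt n\big(\hat d_\infty-d_\infty(\bb)\big)
=\min\{\sqrt n(\hat d_\infty-\Delta),0\}.
\]
By \eqref{stat}, $V_n\to V$, where $V=0$ if $d_\infty>\Delta$ and
$V=\min\{T,0\}$ if $d_\infty=\Delta$. By Lemmas \ref{lem1}(b) and \ref{lem2},
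$\limsup V_n^*\le T^*$ for every regular $\xi^*$. Thus $T^*<V$ implies
$V_n^*\le V_n$ for large $n$, and Fatou's lemma gives
\begin{equation}\label{key}
\liminf_{n\to\infty}\hat p_n=\liminf_{n\to\infty}\Pp^*(V_n^*\le V_n)
\ge\Pp^*(T^*<V)=F(V).
\end{equation}
Next, $F(t)>F(q)=\alpha$ for all $t>q$. Indeed, $\psi$ takes a negative value
because $q<0$, and so it takes all negative values by positive homogeneity. As
$\psi$ is continuous, the set $\{z:q<\psi(z)<t\}$ is open and non-empty, and $Z$
has a positive density.

By \eqref{pvalue} and \eqref{key}, if $V>q$ then the test does not reject for
large $n$. Integrating over $\xi$, we obtain from Fatou's lemma
\[
\limsup_{n\to\infty}\Pp(\hat d_\infty<\hat q_\alpha^*)\le\Pp(V\le q).
\]
Since $q<0$, the right-hand side is $0$ if $d_\infty>\Delta$, and it is
$\Pp(T\le q)=\alpha$ if $d_\infty=\Delta$.

\medskip\noindent
\emph{Part (2).} Now Lemma \ref{lem2} gives $V_n^*\to T^*$ for every regular
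$\xi^*$. As $\Pp^*(T^*=V)=0$, dominated convergence yields $\hat p_n\to F(V)$.
If $T<q$, then $F(V)=F(T)<\alpha$, and the test rejects for large $n$. By
Fatou's lemma,
$\liminf\Pp(\hat d_\infty<\hat q_\alpha^*)\ge\Pp(T<q)=\alpha$. Together with
part (1) this proves the claim.

\medskip\noindent
\emph{Part (3).} Here $\hat d_\infty\to d_\infty<\Delta$, so
$d_\infty(\bb)=\Delta$ for large $n$. Lemma \ref{lem1}(a), whose first claim
does not require $\bb$ to converge, gives $\hat d_\infty^*\to\Delta$ for every
regular $\xi^*$. Hence $\hat p_n\to0$ by dominated convergence, and the test
rejects for large $n$. This holds for almost every $\xi$, so the rejection
probability tends to $1$. \qed

\end{document}
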